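# One Effective Expert Is Harder than I.I.D.: Minimax Swap Regret on the Semi-Adversarial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-adversarial prediction with $N$ experts, the law of each round's losses is chosen adaptively from an unknown convex set. Bilodeau, Negrea and Roy showed that minimax regret is governed by the number $N_0$ of effective experts and the effective gap $\Delta_0$. In particular, one effective expert is as easy as i.i.d. data, with rate $(\log N)/\Delta_0$. We ask whether this survives when regret is strengthened to swap regret. For i.i.d. data the strengthening is free. With one effective expert it is not: for small gaps the minimax swap regret is $\Theta((\log N)^{3/2}/\Delta_0)$, and the lower bound holds even for independent data. More generally, for $N_0\le\sqrt N$, and for $T$ and $1/\Delta_0$ above fixed polynomials in $N_0$ and $\log N$, the minimax swap regret is
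$$\sqrt{(N_0-1)T}+\min\Big\{\sqrt{N_0T}\,\log N,\ \frac{N_0(\log N)^{3/2}}{\Delta_0}\Big\}$$
up to a factor $O(\sqrt{\log 2N_0})$. One algorithm attains this rate, up to a polylogarithm of $N_0$, without knowing $N_0$, $\Delta_0$ or $T$.

## 1 Introduction

A relaxation of the i.i.d. assumption is useful to the extent that guarantees for i.i.d. data continue to hold under it. Bilodeau, Negrea and Roy [3] let the conditional law of each observation move freely within an unknown convex set. They proved that the minimax regret is of order $\sqrt{T\log N_0}+(\log N)/\Delta_0$ for large $T$, and that one algorithm attains it. Here $N_0$ counts the experts that can be best in conditional expectation, and $\Delta_0$ is the margin by which the others fall short. When $N_0=1$, the adversary's freedom costs nothing.

There is reason to hope for more. The constraint holds on every round, so it is inherited by any predictable weighting of the rounds. Swap regret, the criterion behind calibration and correlated equilibrium, is a sum of regrets over such weightings, one for each expert that the player follows. For i.i.d. data it can also be kept at $O((\log N)/\Delta_0)$. One might therefore expect the semi-adversarial rates to extend to swap regret, at least when $N_0=1$.

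**Contributions.** Our main contribution is a lower bound showing that they do not. With one effective expert, every algorithm pays an extra factor $\sqrt{\log N}$. With $N_0$ effective experts, this cost is paid $N_0$ times. A player who must follow a single expert on each round can be made to pay an extra factor $1/\Delta_0$.

We then show that the lower bound is tight in $N$, $\Delta_0$ and $T$. The matching algorithm reaches average swap regret $\varepsilon$ in $O(N_0\log^2N/\varepsilon^2)$ rounds, however small the gap. Without a constraint, the number of rounds must be nearly linear in $N$ or exponential in a power of $1/\varepsilon$ [5, 12]. The analysis uses a concentration inequality that is uniform over combinations of weightings chosen in hindsight.

**Organization.** Section 2 gives the setup and Section 3 the minimax rates. Section 4 proves the concentration inequality, and Section 5 states the lower bounds. The algorithms appear in Section 6 and are analyzed in Section 7. Section 8 removes their tuning, and Section 9 reviews related work. The appendices prove the lower bounds and two elementary upper bounds.

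## 2 Notation and problem setup

On round $t$ the player chooses a probability vector $w(t)$ on $[N]$ and then observes $\ell(t)\in[0,1]^N$. Given the history of past weights and losses, $w(t)$ and $\ell(t)$ are independent. A data-generating mechanism is *constrained to* a convex set $\mathcal D$ of distributions if the conditional law of $\ell(t)$ given the history always lies in $\mathcal D$. Following [3], define
$$\Delta_i=\inf_{\mu\in\mathcal D}\max_{i'}\mu[\ell_i-\ell_{i'}],\qquad \mathcal I_0=\{i:\Delta_i=0\},\qquad N_0=|\mathcal I_0|,\qquad \Delta_0=\min_{i\notin\mathcal I_0}\Delta_i .$$
The experts in $\mathcal I_0$ are *effective*. For $k\in[N]$ and $\Delta\in(0,1]$, let $\mathscr P_{k,\Delta}$ contain all mechanisms constrained to some $\mathcal D$ with $N_0\le k$ and $\Delta_0\ge\Delta$.

The *swap regret* and its minimax value are
$$S(T)=\sum_{j\in[N]}\max_{i\in[N]}\sum_{t\le T}w_j(t)\,[\ell_j(t)-\ell_i(t)],\qquad V(T,k,\Delta)=\inf_{\text{policies}}\ \sup_{\mathscr P_{k,\Delta}}\mathbb E\,S(T).$$
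Each term of the outer sum is nonnegative, and $S(T)$ is at least the usual (external) regret. Swap regret is subadditive over time intervals.

A policy is *pure* if every $w(t)$ is a point mass, possibly a random one. This describes a player who samples an expert and is scored on the sample. We write $V^{\rm pure}$ for the value over pure policies.

Throughout, $L=\log N$, and $N$ exceeds a sufficiently large universal constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants and involve no limit in $T$. For a vector $x$ we write $\min_Ix=\min_{i\in I}x_i$, with $\min_\emptyset x=\infty$.

## 3 Swap regret on the semi-adversarial spectrum

### 3.1 Minimax rates

Let
$$\rho(T,k,\Delta)=\sqrt{(k-1)T}+\min\big\{L\sqrt{kT},\ kL^{3/2}/\Delta\big\}.$$
The main result combines Theorems 3 and 6.

**Theorem 1 (Main result).** *Suppose that*
$$k\le\sqrt N,\qquad T\ge k^5L^2,\qquad \Delta\le\frac1{16k^2\sqrt L}.\tag{1}$$
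*Then*
$$\rho(T,k,\Delta)\ \lesssim\ V(T,k,\Delta)\ \lesssim\ \sqrt{\log 2k}\ \rho(T,k,\Delta),$$
*and $V(T,k,\Delta)\asymp L\sqrt{kT}$ if also $T\le kL/\Delta^2$. The upper bounds do not require (1). One algorithm, given only $N$, satisfies $\mathbb E\,S(T)\lesssim(\log2k)^{5/2}\rho(T,k,\Delta)$ on $\mathscr P_{k,\Delta}$ for all $k$, $\Delta$ and $T$.*

For comparison, Appendix B proves the following.

**Proposition 1.** *There is a pure policy with $\mathbb E\,S(T)\lesssim L/\Delta_0$ for all $T$ whenever $\mathcal D$ is a singleton and $N_0=1$.*

This is optimal. For $\Delta<1/4$ and $T\ge L/(16\Delta^2)$, i.i.d. data with gap $\Delta$ can force external regret $L/(256\Delta)$ [9, Proposition 4].

Together with Theorem 4, these results give the following minimax rates for one effective expert, when $N^{-1/8}\le\Delta\le1/(16\sqrt L)$ and $T\ge L/\Delta^2$.

| Criterion | I.i.d. | Semi-adversarial |
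|---|---|---|
| External regret [3, 9] | $L/\Delta$ | $L/\Delta$ |
| Swap regret | $L/\Delta$ | $L^{3/2}/\Delta$ |
| Swap regret, pure policies | $L/\Delta$ | $L/\Delta^2$ |

### 3.2 Discussion

For external regret, the constraint gives no benefit until the gap becomes detectable, after about $L/\Delta^2$ rounds. For swap regret it helps even when the gap is undetectable, since the bound $L\sqrt{kT}$ does not involve $\Delta$.

For $k=1$, and for each fixed $k$, both the minimax and the adaptive bound in Theorem 1 are tight up to constants. We do not determine whether the factors of $\log k$ are necessary, and we have not optimized the powers of $k$ in (1).

## 4 Concentration of measure for weighted rounds

Fix a mechanism constrained to $\mathcal D$. We begin with the minimax step that underlies the concentration inequality of [3]. It is a quantitative form of Pearce's lemma on dominated strategies [11].

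**Lemma 1.** *For each $i\notin\mathcal I_0$ there is a probability vector $v$ supported on $\mathcal I_0$ with $\mu[\ell_i-\langle v,\ell\rangle]\ge\Delta_0$ for all $\mu\in\mathcal D$.*

*Proof.* An expert with the smallest mean under some $\mu\in\mathcal D$ is effective. Hence $\inf_\mu\max_v\mu[\ell_i-\langle v,\ell\rangle]\ge\Delta_0$. The objective is bilinear, $\mathcal D$ is convex and the simplex is compact, so the minimax theorem applies. ∎

An *account* $a$ is opened between rounds with a *size* $u_a\in(0,1]$. On each later round it receives a weight $z_a(t)\in[0,u_a]$, where $\sum_az_a(t)\le1$. Openings, sizes and weights are determined by the past, and finitely many accounts are opened at a time. The *mass* and *loss vector* of $a$ are
$$n_a(t)=\sum_{s\le t}z_a(s),\qquad\Lambda_a(t)=\sum_{s\le t}z_a(s)\ell(s).$$
Let $U(t)$ be the total size of the accounts opened before round $t+1$. For coefficients $\alpha_a\in[0,1]$, write $\Lambda_\alpha=\sum_a\alpha_a\Lambda_a$, and define $n_\alpha$ and $u_\alpha$ likewise.

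**Theorem 2.** *Fix $\gamma>0$, $h\ge0$ and $\theta\in(0,1/6]$. With probability at least $1-2/N$, the following hold for all $t$.*

*(i) Each of the first $N^3$ accounts satisfies*
$$\min\nolimits_{\mathcal I_0}\Lambda_a(t)-\min\nolimits_{[N]}\Lambda_a(t)\le5Lu_a/\gamma+\gamma n_a(t)/2.$$

*(ii) For every $i\notin\mathcal I_0$ and every $\alpha$ supported on accounts opened before round $t$,*
$$\Lambda_{\alpha,i}(t)-\min\nolimits_{\mathcal I_0}\Lambda_\alpha(t)\ge(\Delta_0-3\theta)\,n_\alpha(t)-\frac{hu_\alpha+e^{-h}U(t-1)+2L}{\theta}.$$

In part (ii), $\log N$ is paid only once, although $\alpha$ may combine many accounts and is chosen in hindsight.

*Proof.* Fix $i\notin\mathcal I_0$ and take $v$ from Lemma 1. Let $\zeta(t)$ be $\langle v,\ell(t)\rangle-\ell_i(t)$ minus its conditional mean, and set $Z_a(t)=\sum_{s\le t}z_a(s)\zeta(s)$. Then
$$\langle v,\Lambda_a\rangle-\Lambda_{a,i}\le Z_a-\Delta_0n_a.\tag{2}$$
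Given the past, $\zeta(t)$ is centered and lies in an interval of length 2.

(i) By Hoeffding's lemma and $z_a\le u_a$, the process $\exp\{\gamma Z_a/u_a-\gamma^2n_a/(2u_a)\}$ is a supermartingale. By Ville's inequality it ever reaches $N^5$ with probability at most $N^{-5}$. Take a union bound over $(a,i)$ and use (2).

(ii) Let $f(x)=\log(1+e^x)$, and define
$$x_a=\frac{\theta Z_a-3\theta^2n_a}{u_a}-h,\qquad Y=\sum_au_a[f(x_a)-f(-h)].$$
Opening an account does not change $Y$. In one round, $x_a$ increases by $(z_a/u_a)D$, where $D=\theta\zeta-3\theta^2\in[-\frac12,\frac12]$. We have $f(x+y)-f(x)\le f'(x)(e^y-1)$, and $e^{rD}-1\le r(e^D-1)$ for $r\in[0,1]$. So $Y$ increases by at most $\pi(e^D-1)$, where $\pi=\sum_az_af'(x_a)\in[0,1]$ is predictable.

On $[-\frac12,\frac12]$ we have $\exp(e^D-1)\le1+D+2D^2$. By convexity in $\pi$, conditionally on the past,
$$\mathbb E\,e^{\pi(e^D-1)}\le1+\pi\,\mathbb E[D+2D^2]\le1+\pi(-\theta^2+18\theta^4)\le1.$$
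Thus $e^Y$ is a supermartingale, and $Y\le2L$ at all times with probability at least $1-N^{-2}$. On this event, since $f(x)\ge\max\{x,0\}$,
$$\sum_a\alpha_au_ax_a\le\sum_au_af(x_a)\le2L+e^{-h}U(t-1).$$
Rearrange, use (2), and take a union bound over $i$. ∎

## 5 Minimax lower bounds

**Theorem 3.** *Under (1), $V(T,k,\Delta)\gtrsim\rho(T,k,\Delta)$. This remains true if the mechanisms are restricted to those whose loss vectors are independent across rounds and ignore the player.*

The proof is in Appendix A. For $k=1$ the idea is as follows. The effective expert can stay hidden for about $L/\Delta^2$ rounds. The adversary divides this time into about $L$ phases, and after each phase it evicts a random half of the remaining candidates by raising their losses. The constraint allows this as long as the effective expert survives.

The player must therefore spend its weight on about $L$ disjoint batches of experts. Each batch may be swapped to its own target. The luckiest survivor in a phase of $1/\Delta^2$ rounds gains about $\sqrt L/\Delta$, and the total over the phases is $L^{3/2}/\Delta$.

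A pure policy can be evicted after every round, which is more costly. The next result is proved in Appendix B.

**Theorem 4.** *If $N^{-1/8}\le\Delta\le1/4$ and $T\ge L/\Delta^2$, then $V^{\rm pure}(T,1,\Delta)\asymp L/\Delta^2$.*

## 6 Matching the lower bound by capping the weights

Theorem 3 shows that moving weight onto new experts is costly. Our algorithms ration this movement. They follow the reduction of Blum and Mansour [4], but bound each expert's weight by a cap that grows only when the resulting cost has already been earned back.

Fix a parameter $m>0$, and put $\lambda=\sqrt{Lm}$ and $\gamma=\sqrt{L/m}$. Thus $\lambda=L/\gamma=\gamma m$.

### 6.1 The algorithm CAP

Each expert $i$ has a *fund* $F_i$, initially zero, and a *cap* $c_i=\bar c_i$, where
$$\bar c_i=\min\big\{1,\ 2^{\lfloor F_i/(200L)\rfloor}/N\big\}.$$
Each expert owns one open account, whose size is the owner's cap and whose weight is the owner's weight. A closed account receives no further weight and is replaced at once by a new one.

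Account $a$ has penalty counters $p_{a,i}$, initially zero. It *recommends* the probability vector
$$q_{a,i}\propto\exp\{-\gamma\Lambda_{a,i}/u_a-p_{a,i}\}.\tag{3}$$
Each round has two steps.

- **Play.** Choose a stationary vector $w=\sum_jw_jq_{a(j)}$, where $a(j)$ is the open account of $j$. Observe the losses and update the accounts.
- **Repair.** While some open account $a$ has $q_{a,i}>c_i$ for some $i$, add $1$ to $p_{a,i}$ and add $u_a$ to $F_i$. If this changes $c_i$, close the account of $i$.

A penalty on $i$ requires $c_i<1$, so
$$F_i\le200L\lceil\log_2N\rceil+1\le400L^2.\tag{4}$$
Each penalty adds at least $1/N$ to a fund, so repair terminates. Afterwards all recommendations lie below the caps. Hence so does $w$, and $z_a\le u_a$ as required.

### 6.2 The algorithm Cert-CAP

To exploit the gap, we also certify experts as effective. Given $k$, set
$$h=\max\{1,\log k\},\qquad\delta=200\sqrt{h/m}.$$
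The set $\mathcal C(t)$ of certified experts starts empty and only grows. A certified expert has cap $c_i=1$.

An account, open or closed, is *old* at time $t$ if $n_a(t)\ge mu_a$, and *young* otherwise. Open young accounts behave as in CAP. An open old account recommends, for round $t+1$,
$$q_{a,i}\propto\mathbb 1\{i\in\mathcal C(t)\}\,e^{-\eta_a(t)\Lambda_{a,i}(t)},\qquad\eta_a(t)=\sqrt{h/(u_an_a(t))}.$$
Such a recommendation never violates a cap. Two steps are inserted between Play and Repair.

- **Certify.** Add $i$ to $\mathcal C(t)$ if some $\alpha$ supported on old accounts satisfies
$$n_\alpha(t)\ge Lm\qquad\text{and}\qquad\Lambda_{\alpha,i}(t)\le\min\nolimits_{[N]}\Lambda_\alpha(t)+\delta n_\alpha(t)/2.$$
This is a linear feasibility problem.
- **Close.** Close the accounts of newly certified experts. Also close each open account $a$ that raises one of the following *alarms*.
  - (A1) It is old at time $t$, and $\min_{\mathcal C(t)}\Lambda_a(t)-\min_{[N]}\Lambda_a(t)>5\lambda u_a+\gamma n_a(t)/2$.
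  - (A2) It was old at time $t-1$, and some newly certified $i$ has $\Lambda_{a,i}(t)\le\min_{\mathcal C(t-1)}\Lambda_a(t)+\delta n_a(t)/8$.

By (A1), no old account stays open while $\mathcal C(t)$ is empty. The algorithm is therefore defined on every loss sequence.

### 6.3 Performance of CAP and Cert-CAP

**Theorem 5.** *Fix a mechanism in $\mathscr P_{k,\Delta}$. In either case below, with probability at least $1-2/N$,*
$$\max_{t\le T}S(t)\le500\,kL^{3/2}\sqrt m.$$

*(a) The player uses CAP with $m\ge T/(kL)$.*

*(b) The player uses Cert-CAP with $m\ge40000\,h/\Delta^2$ and, if $k\ge2$, also $m\ge hT/(kL^3)$.*

For the smallest permitted $m$, the bound is $500L\sqrt{kT}$ in case (a). In case (b) it is of order $\sqrt h\,\big(\sqrt{(k-1)T}+kL^{3/2}/\Delta\big)$.

## 7 Proofs of upper bounds

Quantities without a time argument are evaluated at the end of round $t$. Let $K_a=\sum_{s\le t}z_a(s)\langle q_a(s),\ell(s)\rangle$ be the *cost* of account $a$. By stationarity, the player's total loss is $\sum_aK_a$. Giving each account its own swap target can only increase regret, so
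$$S(t)\le\sum_aR_a,\qquad R_a=K_a-\min\nolimits_{[N]}\Lambda_a.\tag{5}$$

A superscript $\mathrm y$ restricts a quantity to the rounds on which the account used (3). In CAP these are all of its rounds. Let $M=\sum_i\bar c_i$. The distinct values taken so far by $\bar c_i$ sum to at most $3\bar c_i$. So the accounts opened initially or during repairs have total size at most $3M$.

**Lemma 2.** *For both algorithms, every loss sequence, and every nonempty set $I$ of at most $k$ experts,*
$$\sum_a\big[K^{\rm y}_a-\min\nolimits_I\Lambda^{\rm y}_a\big]\le\lambda\,[\,U+400kL+50-50M\,]+\frac\gamma8\sum_an^{\rm y}_a.$$

*Proof.* Consider the potential
$$\Phi_a=-\frac{u_a}\gamma\log\Big(\frac1N\sum_ie^{-\gamma\Lambda^{\rm y}_{a,i}/u_a-p_{a,i}}\Big),$$
which starts at zero. By Hoeffding's lemma and $z_a\le u_a$, a round that uses (3) increases $\Phi_a$ by at least $z_a\langle q_a,\ell\rangle-\gamma z_a/8$. A penalty on $i$ increases it by
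$$-\frac{u_a}\gamma\log\big(1-(1-e^{-1})q_{a,i}\big)\ge\frac{u_a\bar c_i}{2\gamma}.$$

Regard $\bar c_i$ as a function of $F_i$. A penalty raises $F_i$ by $u_a\le1$, so it at most doubles $\bar c_i$. The sum of $u_a\bar c_i$ over all penalties on $i$ is therefore at least
$$\frac12\int_0^{F_i}\bar c_i(x)\,dx\ge100L\,(\bar c_i-1/N).$$
In total, penalties raise $\sum_a\Phi_a$ by at least $50\lambda(M-1)$.

Finally, let $i(a)$ minimize $\Lambda^{\rm y}_a$ over $I$. Then $\Phi_a\le\min_I\Lambda_a^{\rm y}+u_a(p_{a,i(a)}+L)/\gamma$. By (4), $\sum_au_ap_{a,i(a)}\le\sum_{i\in I}F_i\le400kL^2$. Comparing the two bounds on $\sum_a\Phi_a$ proves the claim. ∎

The negative term $-50\lambda M$ will pay for the luck of the ineffective experts.

*Proof of Theorem 5(a).* CAP opens fewer than $N^3$ accounts, and $U\le3M$. By (5), Theorem 2(i) and Lemma 2 with $I=\mathcal I_0$,
$$S(t)\le\lambda[6U+400kL+50-50M]+\gamma T\le500\lambda kL,$$
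because $\gamma T=\lambda T/m\le\lambda kL$. ∎

*Proof of Theorem 5(b).* Here $\delta\le\Delta\le1$ and $m\ge40000$. In particular $\lambda\ge1$, $\delta m\ge4$ and $n_a^{\rm y}\le2mu_a$. One round at most doubles the mass of an old account.

Work on the event of Theorem 2 with $\theta=\delta/24$. We show by induction on $t\le T$ that $U(t)\le200kL$ and $S(t)\le500\lambda kL$. Initially $U(0)=1$. Suppose $U(t-1)\le200kL$. Since sizes are at least $1/N$, Theorem 2(i) covers every account played so far.

*Step 1: certification is correct.* Let $s\le t$, and let $\alpha$ be supported on accounts that are old at time $s$, with $n_\alpha(s)\ge Lm$. Both $u_\alpha$ and $L$ are at most $n_\alpha(s)/m$, and $e^{-h}U(s-1)\le200L$. So for $i\notin\mathcal I_0$, Theorem 2(ii) gives
$$\Lambda_{\alpha,i}(s)-\min\nolimits_{\mathcal I_0}\Lambda_\alpha(s)\ge\delta n_\alpha(s)\Big(\frac78-\frac{24\cdot203\,h}{\delta^2m}\Big)\ge\frac34\,\delta n_\alpha(s).$$
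Hence $\mathcal C(s)\subseteq\mathcal I_0$. Moreover, every such $\Lambda_\alpha(s)$ attains its minimum on $\mathcal I_0$.

Say that $a$ *supports* $i\in\mathcal I_0$ at time $s$ if $a$ is old at time $s$ and
$$\Lambda_{a,i}(s)\le\min\nolimits_{\mathcal I_0}\Lambda_a(s)+\delta n_a(s)/2.$$
Taking $\alpha$ to be the indicator of these accounts shows that
$$\text{if }i\in\mathcal I_0\setminus\mathcal C(s),\text{ the accounts supporting }i\text{ at time }s\text{ have total mass below }Lm.\tag{6}$$

*Step 2: alarms are rare.* Suppose $a$ raises (A1) at time $s$. By Theorem 2(i), a minimizer $i$ of $\Lambda_a(s)$ over $\mathcal I_0$ is not in $\mathcal C(s)$. The account supports $i$ from time $s$ onward. Charge it to $i$.

Suppose instead that $a$ raises (A2) at time $s$. Then some $i\in\mathcal I_0\setminus\mathcal C(s-1)$ satisfies
$$\Lambda_{a,i}(s)\le\min\nolimits_{\mathcal I_0}\Lambda_a(s)+\delta n_a(s)/8.$$
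Indeed, take the expert named in (A2) if the minimum over $\mathcal I_0$ is attained in $\mathcal C(s-1)$, and take a minimizer otherwise. At time $s-1$, the excess of $i$ over this minimum was at most $\delta n_a(s)/8+u_a\le\delta n_a(s-1)/2$. So $a$ supports $i$ from time $s-1$ onward. Charge it to $i$.

For each $i\in\mathcal I_0$, apply (6) at the last time $s\le t$ with $i\notin\mathcal C(s)$. All accounts charged to $i$ support it at that time, and each is played at most once more. Alarmed accounts therefore have total mass at most $2kLm$. Being old, they have total size at most $2kL$.

Every account is opened initially, in a repair, at a certification, or to replace an alarmed account of the same size. Hence
$$U\le3M+k+2kL\le3M+3kL.\tag{7}$$

*Step 3: the regret of one account.* We claim that
$$R_a\le K_a^{\rm y}-\min\nolimits_{\mathcal I_0}\Lambda_a^{\rm y}+6\lambda u_a+\frac\gamma2\min\{n_a,Lm\}+3\sqrt{hu_an_a}\;\mathbb 1\{k\ge2\}.\tag{8}$$
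If $a$ was never played as an old account, this follows from Theorem 2(i), since $n_a\le2m\le Lm$.

Otherwise, let $t_1+1,\dots,t_2$ be the rounds on which it was played as an old account. For $1\le|\mathcal C|\le k$, define
$$\Psi(\mathcal C,\eta,\Lambda)=-\frac1\eta\log\Big(\frac1k\sum_{i\in\mathcal C}e^{-\eta\Lambda_i}\Big).$$
This lies between $\min_{\mathcal C}\Lambda$ and $\min_{\mathcal C}\Lambda+h/\eta$. It is nonincreasing in $\eta$ by the power mean inequality. We track its three kinds of change.

- The losses of round $s$ raise $\Psi$ by at least that round's cost minus $\eta_a(s-1)z_a(s)^2/8$. These corrections total at most $\frac38\sqrt{hu_an_a}$, because $z/\sqrt n\le3(\sqrt{n+z}-\sqrt n)$ for $z\le n$.
- Decreasing $\eta_a$ does not lower $\Psi$.
- At times $t_1<s<t_2$, alarm (A2) was not raised. So each newly certified expert lowers $\Psi$ by at most $\eta_a(s)^{-1}e^{-\eta_a(s)\delta n_a(s)/8}\le e^{-25h}/\eta_a(s)$. There are at most $k$ such experts, for a total of at most $\sqrt{hu_an_a}$.

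It follows that
$$K_a-K_a^{\rm y}\le\min\nolimits_{\mathcal C(t_2-1)}\Lambda_a(t_2)-\min\nolimits_{\mathcal C(t_1)}\Lambda_a(t_1)+3\sqrt{hu_an_a}.$$
For $k=1$ the last term can be dropped, since the recommendation is a fixed point mass.

The second minimum is at least $\min_{\mathcal I_0}\Lambda_a^{\rm y}$. For the first, (A1) was not raised at time $t_2-1$. Also, if $n_a(t_2-1)\ge Lm$, then the best expert on this account was certified by that time, by taking $\alpha$ to be the indicator of $a$. Allowing $u_a$ for the last round, we get
$$\min\nolimits_{\mathcal C(t_2-1)}\Lambda_a(t_2)\le\min\nolimits_{[N]}\Lambda_a+u_a+5\lambda u_a+\frac\gamma2\min\{n_a,Lm\}.$$
This proves (8).

*Step 4: summation.* Certified experts own at most $k$ open accounts. By Cauchy–Schwarz and the assumption on $m$, the last two terms of (8), summed over these accounts, are at most
$$\tfrac12\lambda kL+3\sqrt{hkT}\;\mathbb 1\{k\ge2\}\le4\lambda kL.$$

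Every other account either raised an alarm or had an uncertified owner on all of its rounds. By stationarity, uncertified experts receive weight only from young accounts. So the other accounts have total mass at most $2kLm+2mU$. For each of them, $h\le L$ gives
$$\frac\gamma2n_a+3\sqrt{hu_an_a}\le\frac32\lambda u_a+\frac{2\lambda n_a}m.$$
Combining these bounds with (5), (8), Lemma 2 and then (7),
$$S(t)\le\lambda[13U+408kL+50-50M]\le\lambda[500kL-10M].$$
This is the claimed regret bound. Since $S(t)\ge0$, it also gives $M\le50kL$. Then (7) gives $U(t)\le200kL$, which completes the induction. ∎

## 8 Adapting without oracle knowledge

The player observes its own swap regret, so the parameters can be found by restarting. A *trial* with parameters $(k,B)$ runs a fresh copy of CAP or Cert-CAP, with $m$ defined by $500kL^{3/2}\sqrt m=B$. It ends when the swap regret over its own rounds exceeds $B$.

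The algorithm Meta-CAP proceeds through levels $r=0,1,2,\dots$. At level $r$, for each $l=0,\dots,\lceil\log_2N\rceil$ in turn, it runs one trial of each algorithm with
$$k_l=\min\{2^l,N\},\qquad B=2^r/(l+1)^2.$$
Trials with $B<1$ are skipped.

**Theorem 6.** *For all $k$, $\Delta$ and $T$, on $\mathscr P_{k,\Delta}$, Meta-CAP satisfies*
$$\mathbb E\,S(T)\lesssim(\log2k)^2\min\big\{L\sqrt{kT},\ \sqrt{\log2k}\ \rho(T,k,\Delta)\big\}.$$
*If $k$ is known, the factor $(\log2k)^2$ can be removed.*

*Proof.* A trial contributes at most $B+1\le2B$, so level $r$ contributes at most $7\cdot2^r$. Take $l=\lceil\log_2k\rceil$, so that $k\le k_l<2k$. Let $r_*$ be the first level at which one of the two trials for $k_l$ meets the hypothesis of Theorem 5. Then $2^{r_*}$ is at most a constant times the claimed bound.

The same trial meets the hypothesis at every later level. Conditionally on the history at its start, the remaining mechanism is still constrained to $\mathcal D$. So the trial ends by time $T$ with conditional probability at most $2/N\le1/4$. Level $r_*+s$ is thus reached with probability at most $4^{-s}$, and subadditivity gives $\mathbb E\,S(T)\le21\cdot2^{r_*}$.

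If $k$ is known, run only the two trials $(k,2^r)$ at level $r$. ∎

## 9 Related work

### 9.1 Constrained adversaries

Rakhlin, Sridharan and Tewari [13] introduced distributionally constrained adversaries. Mourtada and Gaïffas [9] showed that Hedge with a decreasing learning rate is optimal for both i.i.d. and adversarial data. Bilodeau, Negrea and Roy [3] introduced the spectrum studied here. Negrea et al. [10] improved the finite-horizon bounds with a root-logarithmic regularizer. These results concern external regret, and we know of no earlier analysis of swap regret on this spectrum.

The rate $(\log N)^{3/2}/\Delta_0$ also appears in [3], as an upper bound on the external regret of FTRL-CARE. There it is removed by changing the algorithm. For swap regret, Theorem 3 shows that no algorithm removes it.

### 9.2 Swap regret

Blum and Mansour [4] obtained $O(\sqrt{NT\log N})$ through the stationary-distribution reduction that we use. Their lower bound for pure policies, sharpened by Ito [7], retires experts once they have been played often enough. Theorem 4 borrows this device.

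Dagan et al. [5] and Peng and Rubinstein [12] showed that $(\log N/\varepsilon^2)^{O(1/\varepsilon)}$ rounds suffice for average swap regret $\varepsilon$. They also proved the lower bounds mentioned in Section 1. Applied to $k$ experts, those bounds already give the term $\sqrt{kT}$ up to logarithms. The second term of $\rho$ is the new part of Theorem 3.

Lu, Sun and Zhang [8] adapt to swap functions that are close to a constant map or to the identity. We restrict the data and keep all swap functions, and our lower bound is driven by swaps to ineffective experts.

### 9.3 Techniques

Nested random halving and the second-moment method for planted alternatives are standard lower-bound tools. Multiplicatively growing caps are modeled on the online set cover algorithm of Alon et al. [2]. Capped exponential weights appear in Warmuth and Kuzmin [14]. Earning negative regret to pay for a later cost is an idea found in [1, 6].

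## Appendix A. Proof of Theorem 3

### A.1 Hiding one effective expert

Let $n\ge d$ be integers, and set $\tau=nd$, $b=1/(4\sqrt n)$ and $\epsilon=b\sqrt d\le1/4$. Take a group $A_0$ of $4^d$ experts. For $r=1,\dots,d$, let $A_r$ be a uniformly random half of $A_{r-1}$. Let $i^*$ be uniform in $A_d$, a set of size $2^d$.

A *halving stage* has $d$ phases of $n$ rounds. Given the sets and $i^*$, it generates independent bits $\xi_j(t)$. In phase $r$, the bit $\xi_j(t)$ has mean $1$ if $j\notin A_{r-1}$, mean $\frac12-b$ if $j=i^*$, and mean $\frac12$ otherwise.

Let $w_j(t)\ge0$ satisfy $\sum_{j\in A_0}w_j(t)\le1$ and depend only on past bits and independent side information. Define
$$W=\sum_t\sum_{j\in A_0}w_j(t),\qquad X=\sum_{j\in A_0\setminus A_d}\ \max_{i\in A_0}\sum_tw_j(t)[\xi_j(t)-\xi_i(t)].$$

**Lemma 3.** *If $d$ exceeds a universal constant, then $\mathbb EX\ge\epsilon\,(\mathbb EW/2-0.03\,\tau)$.*

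*Proof.* Let $P$ be the joint law of the side information, the sets and the bits. Let $P_0$ be the same law with $b=0$. Define $Q$ from $P_0$ by drawing independent uniform $i_1,\dots,i_d\in A_d$ and lowering the mean of $i_r$ to $\frac12-\epsilon$ during phase $r$.

A bit with bias $\beta$ has a likelihood ratio with second moment $1+4\beta^2$, and distinct experts involve disjoint bits. Since $4b^2\tau=4\epsilon^2n=d/4$,
$$\chi^2(P\|P_0)\le2^{-d}e^{d/4},\qquad\chi^2(Q\|P_0)\le(1+2^{-d}e^{d/4})^d-1.$$
So the total variation distances among the three laws tend to zero as $d\to\infty$, uniformly in $n$.

Let
$$W'=\sum_r\sum_{t\in\text{phase }r}\ \sum_{j\in A_0\setminus A_r}w_j(t).$$
Under $Q$, condition on the sets and on $i_1,\dots,i_d$. Bound $X$ below by swapping each $j\in A_{r-1}\setminus A_r$ to $i_r$. The mean of $\xi_j-\xi_{i_r}$ is nonnegative before phase $r$ and is at least $\epsilon$ from phase $r$ onward. So the per-round gains lie in $[-1,1]$ and their conditional means sum to at least $\epsilon W'$. Chebyshev's inequality for the associated martingale gives
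$$Q\big(X<\epsilon(W'-\tau/100)\big)\le\frac{10^4}{\epsilon^2\tau}=O(d^{-2}).$$

Under $P_0$, the set $A_r$ is still a uniform half of $A_{r-1}$ given the earlier sets and everything observed through phase $r$. The contribution of phase $r$ to $W'-W/2$ thus has nonnegative conditional mean and absolute value at most $n$. By Chebyshev's inequality again,
$$P_0\big(W'<W/2-\tau/100\big)=O(1/d).$$

Both events depend only on the side information, the sets and the bits. For large $d$ we therefore have $X\ge\epsilon(W/2-0.02\,\tau)$ with $P$-probability at least $0.99$. The claim follows because $X\ge0$ and $W\le\tau$. ∎

### A.2 Forcing the player through many groups

Simply concatenating stages does not suffice, because a player may ignore a later group that has already fallen behind. We arrange the groups along a line to prevent this.

Take $G$ disjoint groups, and let group $g$ have a distinguished member $i_g^*$. There are $G$ stages of $\tau$ rounds, where $G\tau\le T$. Let $\kappa=1/(2G)$ and $0\le b\le\kappa$. In stage $s$, an expert $j$ of group $g$ has loss
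$$\ell_j(t)=\kappa|g-s|+\tfrac12\xi_j(t).\tag{9}$$
The values $\xi_j(t)$ are as follows.

- Before stage $g$, they equal $\frac12$.
- During stage $g$, they are bits, independent across rounds. The mean is $\frac12-b$ for $i_g^*$ and at least $\frac12$ for the others.
- After stage $g$, they equal $\frac12-b$ for $i^*_g$ and $\frac12$ for the others.

Experts outside the groups always have loss 1. For $s\le G$, the mechanism $\pi_s$ runs stages $1,\dots,s$ only. On all remaining rounds it keeps this value of $s$ in (9), using the "after" values for groups $g\le s$ and the "before" values for groups $g>s$.

Let $W_g$ be the total weight placed on group $g$ during stage $g$.

**Lemma 4.** *Suppose a policy has $\mathbb E\,S(T)\le v$ under each of $\pi_1,\dots,\pi_G$, where $v\le\tau/(32G)$. Then $\sum_g\mathbb EW_g\ge G\tau/8$ under $\pi_G$.*

*Proof.* Under $\pi_G$, split the expected weight in the first $G\tau$ rounds as
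$$G\tau=W_{\rm early}+W_{\rm on}+W_{\rm late}+W_{\rm out}.$$
The four terms count weight on a group before, during and after its own stage, and weight outside the groups.

Swapping a member of group $g$ to $i^*_{g\pm1}$ has mean gain at least $\kappa/2$ if that neighboring group is closer to the current $s$. Otherwise the mean gain is at least $-3\kappa/2$. We use three swaps.

First, swapping all outside experts to $i_1^*$ gains at least $1/4$ per unit of weight. So $W_{\rm out}\le4v$.

Second, under $\pi_{g-1}$, group $g-1$ is closer than group $g$ on every round. The expected weight on group $g$ is therefore at most $2v/\kappa=4Gv$. This mechanism agrees with $\pi_G$ before stage $g$, so $W_{\rm early}\le4G(G-1)v$.

Third, under $\pi_G$, swap each group $g<G$ to $i^*_{g+1}$. Rounds after the last stage have nonnegative mean gain, so $W_{\rm late}\le3(W_{\rm on}+W_{\rm early})+4Gv$.

Adding these bounds gives $G\tau\le4W_{\rm on}+16G^2v\le4W_{\rm on}+G\tau/2$. ∎

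### A.3 Completing the proof

Fix a policy, and let $v$ be its worst expected swap regret over the mechanisms allowed in Theorem 3.

*The second term of $\rho$.* Take
$$G=k,\qquad d=\lfloor\log_4(N/k)\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac T{kd},\frac1{256\Delta^2}\Big\}\Big\rfloor.$$
By (1), $L/3\le d\le L$ and $n\ge k^4d$, so $b=1/(4\sqrt n)\le\kappa$. Use an independent halving stage for each group.

Fix the nested sets and distinguished experts. Let $\mathcal D$ be the convex hull of all round distributions used by $\pi_1,\dots,\pi_G$. Each $i_g^*$ has the smallest mean in stage $g$, so it is effective. We check that every other expert has gap at least $b/4\ge\Delta$.

Outside experts and the other members of group 1 always trail $i_1^*$ by at least $b/2$ in mean. For another member $j$ of a group $g\ge2$, consider the mixture with weight $\beta=b/(4\kappa)$ on $i^*_{g-1}$ and weight $1-\beta$ on $i_g^*$. When $s<g$, it beats $j$ in mean by at least $\beta\kappa=b/4$. When $s\ge g$, it beats $j$ by at least $b/2-\beta\kappa=b/4$. These linear inequalities extend to $\mathcal D$. Hence every $\pi_s$ lies in $\mathscr P_{k,\Delta}$.

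If $v>\tau/(32k)$, then $v\ge kd^{3/2}\sqrt n/32$, because $n\ge k^4d$. Otherwise Lemma 4 applies to every choice of the sets and distinguished experts, and we average over these choices.

Outside its own stage, an undistinguished expert loses at least as much as every member of its group. So under $\pi_G$ we have $S(T)\ge\frac12\sum_gX_g$, where $X_g$ is the variable $X$ for stage $g$. The history before stage $g$ is independent of that stage's hidden choices and serves as side information. Lemmas 3 and 4 give
$$v\ge\frac{\epsilon k\tau}2\Big(\frac1{16}-0.03\Big)\ge\frac{kd^{3/2}\sqrt n}{256}.$$
In both cases $v\gtrsim\min\{L\sqrt{kT},\,kL^{3/2}/\Delta\}$.

*The first term of $\rho$.* Let $k\ge2$. Take $G=\lfloor k/2\rfloor$ groups of two experts, with $\tau=\lfloor T/G\rfloor\ge G^4$, $b=0$, and independent fair bits in each group's stage. The $2G$ grouped experts are effective, and the others have gap at least $1/4$.

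Label the members of group $g$ as 1 and 2. Let $Z_j=\sum_tw_j(t)[\xi_1(t)-\xi_2(t)]$, summed over stage $g$, and let $Z=Z_1+Z_2$. The group contributes at least $\frac12\max\{Z_1,-Z_2\}$ to $S(T)$, and this has mean $\frac14\mathbb E|Z|$.

By Cauchy–Schwarz, $\mathbb EZ^2\ge(\mathbb EW_g)^2/(2\tau)$. By Azuma's inequality, $\mathbb EZ^4\lesssim\tau^2$. Hölder's inequality then gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\gtrsim\sqrt\tau\,(\mathbb EW_g/\tau)^3.$$
By Lemma 4 and convexity of the cube, either $v>\tau/(32G)$ or $v\gtrsim G\sqrt\tau$. Both imply $v\gtrsim\sqrt{kT}$. ∎

## Appendix B. Pure policies

### B.1 Proof of Proposition 1

For each $n\in\{1,2,4,\dots\}$, on rounds $n+1,\dots,2n$, follow the expert $\hat\imath$ with the smallest loss over the first $n$ rounds. By subadditivity, $S(T)$ is at most 1 plus the sum of the external regrets of these epochs.

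Let $i^*$ be the effective expert, and define
$$D_i(n)=\sum_{t\le n}[\ell_{i^*}(t)-\ell_i(t)],\qquad\varphi(n)=\mathbb E\max_i\,[D_i(n)+n\Delta_i/2].$$
Since $D_{\hat\imath}(n)\ge0$, we have $n\,\mathbb E\Delta_{\hat\imath}\le2\varphi(n)$. An epoch that runs for $n'\le n$ rounds therefore has expected regret at most $2\varphi(n)+\varphi(n')$.

For $i\ne i^*$ and $x\ge0$, Hoeffding's inequality gives
$$\mathbb P\big(D_i(n)+n\Delta_i/2>x\big)\le e^{-n\Delta_0^2/8}\,e^{-x^2/(2n)}.$$
Hence $\varphi(n)\lesssim\min\{\sqrt{nL},\,N\sqrt n\,e^{-n\Delta_0^2/8}\}$. Splitting at $n=16L/\Delta_0^2$ shows that both $\sup_n\varphi(n)$ and $\sum_r\varphi(2^r)$ are $O(L/\Delta_0)$. Only the last epoch can be incomplete, so the claim follows. ∎

### B.2 Proof of Theorem 4

Write $J(t)$ for the expert followed on round $t$.

*Upper bound.* Follow the leader, and let $i^*$ be the effective expert. By Azuma's inequality, $\mathbb P(J(t+1)\ne i^*)\le Ne^{-t\Delta^2/2}$. So the experts other than $i^*$ contribute $O(L/\Delta^2)$ to $\mathbb E\,S(T)$.

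For each $i$, the process $\exp\{2\Delta\sum_{t:J(t)=i^*}[\ell_{i^*}(t)-\ell_i(t)]\}$ is a supermartingale by Hoeffding's lemma. By Jensen's inequality, $i^*$ contributes at most $L/(2\Delta)$.

*Lower bound.* Let $\tau=\lfloor L/(16\Delta^2)\rfloor\le N^{1/4}L$. In a reference process, draw independent fair bits $\xi_j(t)$ for $t\le\tau$. Set $\ell_j(t)=1$ if $j$ was followed before round $t$, and $\ell_j(t)=\xi_j(t)$ otherwise. Some expert $i^*$ is followed within $\tau$ rounds with probability at most $\tau/N$.

The actual mechanism differs in that $i^*$ is never retired and its bits have mean $\frac12-\Delta$. After round $\tau$, it gives loss 0 to $i^*$ and loss 1 to all others. It is constrained to the convex set
$$\{\mu:\mu\ell_j\ge\mu\ell_{i^*}+\Delta\text{ for all }j\ne i^*\},$$
so it lies in $\mathscr P_{1,\Delta}$.

In both processes, the event that $i^*$ is followed by round $\tau$ is the same function of the bits and the player's randomness. By Cauchy–Schwarz, its actual probability is at most $\sqrt{(1+4\Delta^2)^\tau\,\tau/N}=o(1)$ as $N\to\infty$.

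When an expert $j\ne i^*$ is first followed, at a time $s\le\tau$, draw a target $\phi(j)$ uniformly from the experts with loss 0 on round $s$. Set $\phi(j)=j$ if there is no such expert, and also for all remaining $j$. The draws are used only in the analysis. The swap $\phi$ has nonnegative gain on every round.

With probability $1-o(1)$, all of the following hold during the first $\tau$ rounds.

- The expert $i^*$ is not followed.
- On every round, at least $N/4$ experts have loss 0.
- No drawn target is followed. Given the previous event, this fails with probability at most $4\tau^2/N$.

On this event, the gain on round $t\le\tau$ is $\xi_{J(t)}(t)$ if $J(t)$ is followed for the first time, and $1-\xi_{\phi(J(t))}(t)$ otherwise. Without conditioning on the event, this variable lies in $[0,1]$ and has mean at least $\frac12-\Delta\ge\frac14$. Therefore $\mathbb E\,S(T)\ge(\frac14-o(1))\tau\gtrsim L/\Delta^2$. ∎
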